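# Generating M-Invariant Dual Subspaces of a Boolean Network in Nearly Optimal Time

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how quickly output functions can identify the state of a Boolean network (BN) with $n$ nodes, when an output may be any Boolean function of the state. Let $q^*$ be the least number of outputs that make the BN observable, and let $\tau_q$ be the least number of consecutive readings achievable with $q$ outputs. Counting gives $\tau_q\ge n/q$. First, we prove that $\tau_q\le\lceil(2n+4)/q\rceil$ for all $q\ge q^*$. For $q=q^*\le n-3$, this bound is optimal in the worst case up to an additive constant. Second, one spare output removes the factor 2: for every BN and every $q>q^*$,
$$\tau_q=\frac nq+O\Big(1+\frac{\log\lceil n/q\rceil}{q-q^*}\Big).$$
Third, for any given observable output, we determine the least number of readings achievable by adding $s$ outputs, up to an error $O(1+(\log n)/s)$ whose order cannot be improved. The upper bounds extend to the generation of an arbitrary $M$-invariant dual subspace.

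**Key words:** Boolean network, $M$-invariant dual subspace, equitable partition, observability index

## 1 Introduction

Boolean networks (BNs) go back to Kauffman (1969), who used them to model gene regulation. In the semi-tensor product framework (Cheng et al., 2011), the dynamics of a BN is encoded by a logical matrix $M$. A dual subspace consists of all Boolean functions of some given Boolean functions of the state. It is $M$-invariant if it is closed under composition with the dynamics. Cheng et al. (2023) compute the smallest $M$-invariant dual subspace containing given functions by adjoining their time shifts, one round at a time.

Bi et al. (2023) identified $M$-invariant dual subspaces with equitable partitions of the state-transition graph (STG), and described the subspace generated by given functions. Their work culminates in four conditions that suffice for an output to make a BN observable (their Theorem 8). These conditions do not control the time needed to recover the state. For instance, if the STG is a single cycle, every single Boolean output that satisfies them takes one of its values exactly once, and so needs $2^n-1$ readings. By Moore (1956), no observable output on $2^n$ states needs more.

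We construct outputs that are economical in both number and time. Throughout, outputs are arbitrary Boolean functions of the state, and logarithms are to base 2. With $q^*$ and $\tau_q$ as in the abstract, there are three contributions.

1. **Any admissible number of outputs.** For $q\ge q^*$ we have $\tau_q\le\lceil(2n+4)/q\rceil$ (Theorem 1). For all $q\ge1$ and $n\ge q+3$, some BN with a connected STG has $q^*=q$ and $\tau_q\ge2\lfloor(n-3)/q\rfloor+1$ (Theorem 2).

2. **Adding outputs to given ones.** Suppose that $s$ Boolean outputs are added to an observable output. The best achievable number of readings equals an explicit counting bound up to $O(1+(\log n)/s)$ (Theorem 3). An error of this order does occur (Theorem 4).

3. **One spare output.** For $q>q^*$, every BN satisfies
$$\Big\lceil\frac nq\Big\rceil\le\tau_q\le\Big\lceil\frac nq\Big\rceil+2+5\Big\lceil\frac{4\log\lceil n/q\rceil+40}{q-q^*}\Big\rceil$$
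(Theorem 5). Thus $\tau_q=(1+o(1))n/q$ as $n/q\to\infty$, uniformly over all BNs with $q^*<q$.

Section 2 fixes the notation. Section 3 collects structural facts about observable outputs. Section 4 reviews related work and proves the five theorems, and Section 5 concludes.

## 2 Preliminaries

### 2.1 Basic concepts and notation

We write $[a;b]$ for the set of integers from $a$ to $b$. We work with a map $F:X\to X$ on a set of $N\ge2$ states, and put $n=\lceil\log N\rceil$. A BN with $n$ nodes is the case $X=\{0,1\}^n$. Any map on $2^n$ states defines a BN once its states are named by binary vectors.

The STG has an edge from each $x$ to $Fx$. Let $d_{\max}$ be its largest in-degree and $c_l$ its number of cycles of length $l$. Loops are cycles of length 1. States on cycles are *periodic*, and they form a set $Z$. The *depth* $\operatorname{dep}(x)$ is the least $i\ge0$ with $F^ix\in Z$.

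A word is *primitive* if it is not a power of a shorter word. A primitive word of length $l$ has $l$ distinct rotations. Let $p_k(l)$ be the number of primitive words of length $l$ over $k\ge2$ letters. At most $\sum_{1\le i\le l/2}k^i$ words are not primitive, so
$$p_k(l)\ge k^l/2.\tag{1}$$

### 2.2 Outputs and M-invariant dual subspaces

An *output* is a map $h$ from $X$ to a finite alphabet. A list of $q$ Boolean functions is an output over $2^q$ letters. Put
$$h_r(x)=\big(h(x),h(Fx),\dots,h(F^{r-1}x)\big),$$
and let $K_r(h)$ be the size of the largest fibre of $h_r$. This number is nonincreasing in $r$.

**Definition 1.** The *observability index* $\operatorname{ind}(h)$ is the least $r\ge1$ for which $h_r$ is injective. The output is *observable* if such an $r$ exists. The number $q^*$ is the least $q$ for which some output over $2^q$ letters is observable. For $q\ge q^*$, $\tau_q$ is the least index of an output over $2^q$ letters.

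Clearly $q^*\ge1$. There are $2^{qr}$ words of length $r$, so $\tau_q\ge\lceil n/q\rceil$.

Dual subspaces of a BN correspond bijectively to partitions of its state set. A dual subspace $\mathcal W^*$ is $M$-invariant iff its partition is equitable, that is, iff $F$ maps every cell into a cell (Bi et al., 2023, Theorems 2 and 3). In that case $F$ induces a map on the cells, whose STG is the quotient digraph.

Functions $z_1,\dots,z_q\in\mathcal W^*$ define an output $h$ on the cells. The dual subspace generated by the functions $z_i\circ F^j$ with $j<r$ corresponds to the fibres of $h_r$. Hence $\mathcal W^*$ is the smallest $M$-invariant dual subspace containing $z_1,\dots,z_q$ iff $h$ is observable on the quotient. In that case $\operatorname{ind}(h)$ is the number of rounds needed to generate $\mathcal W^*$. This is why we allow an arbitrary $N$.

### 2.3 The local lemma

**Lemma 1** (Lovász local lemma; see Haeupler et al., 2011, Theorems 1.1 and 2.1). *Let $\mathcal A$ be a finite family of events determined by finitely many independent variables. For an event $E$ determined by these variables, let $\gamma(E)$ be the number of events in $\mathcal A\setminus\{E\}$ that share a variable with $E$. Suppose that $0<w<1$ and $\Pr(A)\le w(1-w)^{\gamma(A)}$ for all $A\in\mathcal A$. Then with positive probability no event of $\mathcal A$ occurs. Conditioned on this, every $E$ has probability at most $\Pr(E)(1-w)^{-\gamma(E)}$.*

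## 3 Structures of observable outputs

### 3.1 A criterion and a sampling rule

The following criterion is essentially that of Fornasini and Valcher (2013). We include its short proof.

**Lemma 2.** *An output $h$ is observable iff the following conditions hold.*

- *(C1) Distinct states with the same out-neighbor have distinct values.*
- *(C2) The word read around each cycle is primitive, and the words of distinct cycles are not rotations of each other.*

*Moreover, (C1) implies that for all $j\ge0$,*
$$h_j(x)=h_j(y)\ \text{ and }\ F^jx=F^jy\quad\Longrightarrow\quad x=y.\tag{2}$$

**Proof.** Condition (C2) says exactly that distinct periodic states have distinct output sequences. Both conditions are therefore necessary. Applying (C1) $j$ times gives (2). If distinct states $x,y$ have the same output sequence, then so do the periodic states $F^Nx$ and $F^Ny$. These are distinct by (2), which contradicts (C2). ∎

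Thus the observable outputs over $k$ letters are obtained in two stages.

- **(S1)** Fix a base point on every cycle. For each $l$, give the cycles of length $l$ primitive words from distinct rotation classes.
- **(S2)** For each state $v$, give its nonperiodic in-neighbors distinct values. If $v$ has a periodic in-neighbor, avoid the value of that in-neighbor.

**Proposition 1.** *An observable output over $k\ge2$ letters exists iff $d_{\max}\le k$ and $lc_l\le p_k(l)$ for all $l$. In that case, uniform choices in (S1) and (S2), made independently for different $l$ and different $v$, give a uniformly random observable output. Its restriction to any $S\subseteq X$ with $F(S)\subseteq S$ is uniform among the observable outputs of $F|_S$.*

**Proof.** The two inequalities say that the choices in (S1) and (S2) are possible. The number of options at each step does not depend on earlier choices, which gives uniformity.

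Now extend an observable output of $F|_S$ by the same two stages. For each $l$, the number of rotation classes already used is the number of $l$-cycles in $S$. For each $v$, the number of values excluded in (S2) is the number of in-neighbors of $v$ in $S\cup Z$. Neither number depends on the output being extended. So all observable outputs of $F|_S$ have equally many observable extensions. ∎

### 3.2 Trajectories with equal outputs

The next argument is the one behind the equivalence test of Hopcroft and Karp (1971).

**Lemma 3.** *Let $h$ be observable, and let $x\ne y$ satisfy $h_r(x)=h_r(y)$. Then the $r$ edges $e_i=\{F^ix,F^iy\}$, $i\in[0;r-1]$, form a forest. In particular, there are no loops or repeated edges among them.*

**Proof.** Otherwise, for some $j\in[1;r-1]$, the ends of $e_j$ lie in one component of the graph on $X$ with edges $e_0,\dots,e_{j-1}$. Since $F$ maps the ends of $e_i$ to those of $e_{i+1}$, it maps each component into a component. Also, $h$ is constant on components. The states $x$ and $y$ lie in one component, so they have the same output sequence. This is a contradiction. ∎

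Call states $x_1,\dots,x_m$ *$r$-separated* if the $m(r+1)$ states $F^ix_a$, with $a\in[1;m]$ and $i\in[0;r]$, are all distinct.

**Lemma 4.** *Let $g$ be observable, and let $g_r$ be constant on a set $Y$ with $|Y|\ge m(r+1)^2$. Then $Y$ contains $m$ states that are $r$-separated.*

**Proof.** If $F^ix=F^jx$ with $0\le i<j\le r$, then $i$, $j$ and $g_r(x)$ determine the whole output sequence of $x$. So each pair $(i,j)$ accounts for at most one $x\in Y$. Discard these states, of which there are fewer than $(r+1)^2$.

For a given $x$ and given $i,j\in[0;r]$, (2) shows that at most one $y\in Y$ satisfies $F^jy=F^ix$. Choosing $x$ therefore excludes at most $(r+1)^2$ states, including $x$ itself. A greedy choice gives $m$ states. ∎

## 4 Construction of outputs with a small observability index

The number of measurements needed for observability has been studied by Liu et al. (2022) and, for conjunctive BNs, by Weiss and Margaliot (2019). Sun et al. (2024) derive lower bounds from in-degrees and from the number of fixed points. The formula for $q^*$ given by Proposition 1 follows directly from the known criterion, and its condition on cycles is the periodic point condition familiar from the embedding theorem of Krieger (1982). We regard it as a starting point. Our results concern $\tau_q$.

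For a single cycle, the sequences of de Bruijn (1946) attain the counting bound. For general transition graphs, the closest earlier results are those of Trakhtenbrot and Barzdin (1973) and Freund et al. (1997). They show that if the states of a fixed automaton are labelled independently at random, then with high probability all inequivalent states are distinguished by words of logarithmic length. Such a labelling need not be observable, since it may violate (C1) or (C2).

Theorem 1 adapts their union bound to observable labellings. That bound runs over pairs of states and so cannot avoid a factor 2. Theorem 2 shows that the factor is real, and Sections 4.2 and 4.3 remove it by a different construction when a spare output is available.

### 4.1 Any admissible number of outputs

**Theorem 1.** *Let $q\ge q^*$. A uniformly random observable output over $2^q$ letters has index greater than $r$ with probability less than $2^{2n+4-qr}$. Consequently,*
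$$\tau_q\le\lceil(2n+4)/q\rceil .$$

**Proof.** Put $k=2^q$. Fix $x\ne y$, and let $S$ be the union of their forward orbits. We first show that $F|_S$ has at least $k^{|S|}/32$ observable outputs.

The set $S$ contains at most two cycles. By (1), at least half of all words are admissible on the first. If a second cycle has a different length, the same holds for it. If both have length $l$, then $p_k(l)\ge2l$, so the second has $p_k(l)-l\ge k^l/4$ options.

Next label the nonperiodic states in the orbit of $x$ by increasing depth. Then label the remaining states in the orbit of $y$ by increasing depth. Only the first state in each of these two lists is constrained by (C1), and it must avoid at most two values. If it must avoid two, then $d_{\max}\ge3$ and hence $k\ge4$. So it has at least $k/2$ options. This gives the fraction $\frac12\cdot\frac14\cdot\frac12\cdot\frac12=\frac1{32}$.

If some observable output of $F|_S$ satisfies $h_r(x)=h_r(y)$, then Lemma 3 shows that exactly $k^{|S|-r}$ maps on $S$ satisfy this equation. By Proposition 1,
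$$\Pr\big(h_r(x)=h_r(y)\big)\le32k^{-r}.$$
Summing over fewer than $2^{2n-1}$ pairs proves the theorem. ∎

**Example 1.** The $\lambda$ bacteriophage model in Bi et al. (2023) has $n=5$, $d_{\max}=9$, two loops and no other cycles. Hence $q^*=4$. Under the output constructed there, the states numbered 24 and 29 agree for six readings, so its index is at least 7. Theorem 1 guarantees four Boolean outputs with index at most 4.

**Theorem 2.** *Let $q\ge1$, $k=2^q$ and $k/2<d\le k$. Put $\lambda=d(k+1-d)$, and suppose that $n\ge3+\log\lambda$. There is a BN with $n$ nodes, whose STG is connected and contains a loop, such that*
$$d_{\max}=d,\qquad q^*=q,\qquad \tau_q\ge2\Big\lfloor\frac{n-3}{\log\lambda}\Big\rfloor+1 .$$

**Proof.** Put $d'=k+1-d\le d$ and $j=\lfloor(n-3)/\log\lambda\rfloor\ge1$. Take two trees $T$ and $T'$ of height $2j$, directed towards their roots, which are at level 0. In $T$, the vertices at levels $0,1,\dots,2j-1$ have in-degrees $d,d',d,d',\dots$. In $T'$ they have in-degrees $d',d,d',d,\dots$.

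Since $\lambda\ge2$, each tree has at most $1+2\sum_{i=1}^j\lambda^i\le4\lambda^j-3$ vertices. As $8\lambda^j\le2^n$, at least six of the $2^n$ states remain. Arrange them in a path ending in a loop, and send both roots to the first vertex of this path. Then $d_{\max}=d$, and Proposition 1 gives $q^*=q$.

Let $h$ be observable over $k$ letters. Take $u\in T$ and $u'\in T'$ at the same level $i<2j$. Together they have $k+1$ in-neighbors. By (C1), some in-neighbor of $u$ has the same value as some in-neighbor of $u'$. Starting from the roots and repeating this step, we reach two leaves with the same word $h_{2j}$. ∎

**Remark 1.** For $d=k$ we have $\lambda=k$, and the bounds in Theorems 1 and 2 differ by at most 9. In particular, among BNs with $n\ge4$ nodes and $q^*=1$, the largest value of $\tau_1$ lies between $2n-5$ and $2n+4$.

### 4.2 Adding outputs to an observable output

We now keep an observable output $g$ and add a second output $b$. The construction has to balance two needs. The values of $b$ must be nearly uniform along every path, so that each state has only a few rivals with the same output word. They must also separate each state from those rivals with certainty. The weights in Step 2 below achieve both. They are in the spirit of the potential of Erdős and Selfridge (1973).

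**Proposition 2.** *Let $g$ be observable, let $s\ge1$, and put $B=2^s$. Let $1\le\rho\le\nu$ be integers such that $K:=K_\rho(g)\le B^\rho$. Assume also that*
$$K\le\nu^3\qquad\text{or}\qquad N\big(K/B^{\rho+1}\big)^\nu\le1.\tag{3}$$
*Then some $b:X\to[1;B]$ satisfies $\operatorname{ind}(g,b)\le\rho+4t$, where $t=\lceil(4\log\nu+24)/s\rceil$.*

**Proof.** Put
$$R=\rho+2t+1,\qquad m=\nu+2t+2,\qquad Q=m^3 .$$
Then $R+1\le m\le\nu+8\log\nu+52\le53\nu$. Since $2\cdot53^4<2^{24}$, we have
$$B^t\ge2^{24}\nu^4\ge2m^4.\tag{4}$$
We construct $b$ at random and write $h=(g,b)$.

*Step 1: the periodic states.* Start with independent uniform values of $b$ on $Z$. For each pair of distinct $x,y\in Z$ with $g_R(x)=g_R(y)$, call the event $b_R(x)=b_R(y)$ bad. By Lemma 3 applied to $g$, each bad event has probability $B^{-R}$.

A bad event involves at most $2R$ variables. A variable $b(v)$ occurs in at most $RK$ bad events. Indeed, for each $i<R$ there is exactly one $x\in Z$ with $F^ix=v$, and then at most $K$ choices of $y$.

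Take $w=2B^{-R}$. By (4), $R^2Kw\le2R^2B^{-2t-1}\le1/4$. So an event $E$ that involves at most $aR$ variables, where $a$ is a positive integer, satisfies
$$(1-w)^{\gamma(E)}\ge(1-R^2Kw)^a\ge(3/4)^a .$$
The case $a=2$ verifies the hypothesis of Lemma 1. We draw $b|_Z$ conditioned on no bad event occurring. Then
$$h_R\text{ is injective on }Z.\tag{5}$$
The case $a=m$ shows that, for every $T\subseteq Z$ with $|T|\le mR$ and any prescribed values on $T$,
$$\Pr(b\text{ takes the prescribed values on }T)\le2^mB^{-|T|}.\tag{6}$$

*Step 2: the nonperiodic states.* Define a linear order $\prec$ on $X$ as follows. States of smaller depth come first, and $Z$ is ordered arbitrarily. Among states of equal positive depth, $y\prec x$ whenever $Fy\prec Fx$, and remaining ties are broken arbitrarily. Induction on $j$ gives
$$F^jy\prec F^jx\ \text{ and }\ \operatorname{dep}(x)=\operatorname{dep}(F^jx)+j\quad\Longrightarrow\quad y\prec x.\tag{7}$$
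For $j=1$, the hypotheses give $\operatorname{dep}(y)\le\operatorname{dep}(Fy)+1\le\operatorname{dep}(x)$. Either $y$ has smaller depth than $x$, or the rule for equal depths applies.

We label the nonperiodic states in the order $\prec$. Once a state is labelled, so is its whole forward orbit.

The *level* of a nonperiodic state $x$ is the number $j\in[1;t]$ with $j\equiv\operatorname{dep}(x)\pmod t$. Its *anchor* is $u=F^jx$. A *rival* of $u$ is a state $u'\prec u$ with $h_R(u')=h_R(u)$. Let $L(u)$ consist of the first $Q$ rivals of $u$, or of all of them if there are fewer. This set is known before $x$ is labelled.

For $\beta\in[1;B]$, let $a_\beta(x)$ be the number of states $y$ such that
$$F^jy\in L(u),\qquad h(y)=(g(x),\beta),\qquad h_{j-1}(Fy)=h_{j-1}(Fx).$$
By (7), every $y$ with $F^jy\in L(u)$ precedes $x$. So these numbers are also known before $x$ is labelled. We choose
$$b(x)=\beta\quad\text{with probability proportional to}\quad\max\{B^{t-j}-a_\beta(x),\,0\}.\tag{8}$$
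After the choice, put $a(x)=a_{b(x)}(x)$ and $W(x)=B^{t-j}-a(x)$. Also put
$$W^-(x)=\begin{cases}B^t-|L(u)|,&j=1,\\ W(Fx),&j>1.\end{cases}$$

We check that (8) is well defined. By (C1), $F$ is injective on the states $y$ with $g(y)=g(x)$. Hence $\sum_\beta a_\beta(x)$ is at most $|L(u)|$ if $j=1$, and at most $a(Fx)$ if $j>1$. The weights in (8) therefore sum to at least $W^-(x)$. This number is positive by (4) if $j=1$, and by induction if $j>1$.

It follows that $W(x)>0$, and that the chosen value had conditional probability at most $W(x)/W^-(x)$. At level $t$ we have $W(x)=1-a(x)$, so
$$a(x)=0\ \text{ and }\ W(x)=1\qquad\text{for every }x\text{ of level }t.\tag{9}$$

A *run* is a sequence $x,Fx,\dots,F^{t-1}x$ with $x$ of level $t$. Along a run, the ratios $W/W^-$ telescope to at most $1/(B^t-Q)$. We claim that, for $J$ disjoint runs and any prescribed values on them,
$$\Pr\big(b\text{ takes the prescribed values on these runs}\ \big|\ b|_Z\big)\le(B^t-Q)^{-J}.\tag{10}$$

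To see this, attach a factor to each state of these runs. The factor is 0 if the prescribed value is not chosen. Otherwise it is the reciprocal of the conditional probability of that value. Each factor has conditional expectation at most 1 given the earlier choices, so their product has expectation at most 1. On the event in (10), the product is at least $(B^t-Q)^J$. This proves the claim.

*Step 3: there are few rivals.* We show that $K_R(h)\le Q$ with positive probability. If $K\le\nu^3$, this always holds. So assume the second alternative in (3).

Suppose that $K_R(h)>Q\ge m(R+1)^2$. By Lemma 4, there are $R$-separated states $x_1,\dots,x_m$ with a common word $g_R$ and a common word $b_R$. There are at most $NK^{m-1}$ choices for these states, and $B^R$ choices for the word $b_R$. Fix such a choice. It prescribes $b$ on $mR$ distinct states.

The nonperiodic states among $x_a,Fx_a,\dots,F^{R-1}x_a$ have consecutive depths. So all but at most $2(t-1)$ of them can be grouped into runs. Keep only these runs and the periodic states. At least $m(R-2t+2)=m(\rho+3)$ states are kept in total.

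The number $J$ of runs is at most $m^2$, and $Q/B^t\le1/(2m)$ by (4). Therefore
$$(B^t-Q)^{-J}\le B^{-tJ}\Big(1-\frac1{2m}\Big)^{-m^2}\le2^mB^{-tJ}.$$
By (6) and (10), the fixed choice is realized with probability at most $4^mB^{-m(\rho+3)}\le B^{-m(\rho+1)}$. Using (3) and $K\le B^\rho$, we obtain
$$\Pr\big(K_R(h)>Q\big)\le NK^{m-1}B^{R-m(\rho+1)}=N\Big(\frac K{B^{\rho+1}}\Big)^{\nu+2t+1}B^{2t}\le\frac1B .$$
Fix an outcome with $K_R(h)\le Q$. Then every list $L(u)$ contains all rivals of $u$.

*Step 4: all states are distinguished.* Note that $\rho+4t=R+2t-1$. Suppose that $y\prec x$ and $h_{\rho+4t}(x)=h_{\rho+4t}(y)$. For each $i\le2t-1$, the states $F^ix$ and $F^iy$ have the same word $h_R$, and they are distinct by (2).

If $\operatorname{dep}(x)\le2t-1$, take $i=\operatorname{dep}(x)$. Since $\operatorname{dep}(y)\le\operatorname{dep}(x)$, both states are periodic, which contradicts (5).

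Otherwise, choose $i\in[0;t-1]$ with $i\equiv\operatorname{dep}(x)\pmod t$. Then $F^ix$ has level $t$, and its anchor $u=F^{i+t}x$ has positive depth. Put $u'=F^{i+t}y$, so that $u'\ne u$ and $\operatorname{dep}(u')\le\operatorname{dep}(u)$.

If $u\prec u'$, then $u'$ has the same positive depth as $u$. Hence $\operatorname{dep}(y)=\operatorname{dep}(u')+i+t$, and (7) gives $x\prec y$, which is false. So $u'\prec u$, and therefore $u'\in L(u)$. But then $F^iy$ is counted by $a(F^ix)$, which contradicts (9). ∎

For an output $g$ and $s\ge1$, define
$$\rho_s(g)=\min\{r\ge1: K_r(g)\le2^{sr}\}.$$

**Theorem 3.** *Let $g$ be observable and let $s\ge1$. Then*
$$\rho_s(g)\le\min_b\operatorname{ind}(g,b)\le\rho_s(g)+4\Big\lceil\frac{4\log n+24}{s}\Big\rceil,$$
*where $b$ ranges over all lists of $s$ Boolean functions.*

**Proof.** If $(g,b)_r$ is injective, then $b_r$ is injective on every fibre of $g_r$. This gives the lower bound. For the upper bound, note that $\rho_s(g)\le n$, and apply Proposition 2 with $\rho=\rho_s(g)$ and $\nu=n$. The second alternative in (3) holds because $NB^{-n}\le1$. ∎

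The next result shows that the error term has the right order.

**Theorem 4.** *Let $s\ge1$, $r\ge2$ and $n\ge3sr2^{sr}$. There is a BN with $n$ nodes and an observable output $g$ such that $\rho_s(g)\le r$, while $\operatorname{ind}(g,b)\ge2r-1$ for every list $b$ of $s$ Boolean functions.*

**Proof.** Put $B=2^s$, $K=B^r$ and $H=KB^{r-1}$. Take a fixed point $o$ and $H$ paths
$$u_{i,r}\to\dots\to u_{i,1}\to o,\qquad i\in[1;H].$$
For every $K$-element set $S\subseteq[1;H]$ and every $i\in S$, add a path
$$v_{S,i,r-1}\to\dots\to v_{S,i,1}\to u_{i,r}.$$
This uses at most $3rH^K\le2^{3srK}\le2^n$ states. Make all remaining states fixed points.

Give every fixed point and every $u_{i,1}$ a value of $g$ used nowhere else. Set $g(u_{i,j})=j$ for $j\ge2$, and $g(v_{S,i,j})=(S,j)$. By Lemma 2, $g$ is observable. Every $u_{i,j}$ is identified by $r$ readings, and each value $(S,j)$ is taken by exactly $K$ states. Thus $K_r(g)\le K$, and so $\rho_s(g)\le r$.

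Now fix $b$. By the pigeonhole principle, the word $b_{r-1}(u_{i,r})$ is the same for all $i$ in some $K$-element set $S$. Since $K>B^{r-1}$, two of the states $v_{S,i,r-1}$ with $i\in S$ have the same word $b_{r-1}$. These two states agree under $(g,b)$ for $2r-2$ readings. ∎

We may take $r=\lfloor(\log n-\log\log n-\log3)/s\rfloor$ whenever this is at least 2. The gap between $\rho_s(g)$ and the optimum is then at least $r-1$. For fixed $s$, this is $(1-o(1))(\log n)/s$.

### 4.3 One spare output

It remains to choose a good first output $g$.

**Lemma 5.** *Suppose that an observable output over $d\ge2$ letters exists. Let $r\ge1$ and*
$$m=\max\{r+1,\ \lceil30Nd^{1-r}\rceil\}.$$
*Then some observable output $g$ over $d$ letters satisfies $K_r(g)<m(r+1)^2$.*

**Proof.** Choose $g$ uniformly among the observable outputs. Fix $r$-separated states $x_1,\dots,x_m$ and a word $\alpha$ of length $r$. The equations $g_r(x_a)=\alpha$ prescribe $g$ on a set $T$ of $mr$ states.

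The set $T$ meets at most $m$ cycles. Suppose that it meets $j\ge1$ cycles of length $l$, and put $\Lambda=p_d(l)/l$. The words on these cycles are uniformly distributed over
$$l^j\Lambda(\Lambda-1)\cdots(\Lambda-j+1)\ge(l\Lambda/e)^j\ge\big(d^l/(2e)\big)^j$$
possibilities. The first inequality holds because the geometric mean of the $j$ factors $\Lambda,\dots,\Lambda-j+1$ is at least $(\Lambda!)^{1/\Lambda}\ge\Lambda/e$. The second is (1). Different lengths are independent, so the prescribed values on $T\cap Z$ occur with probability at most $(2e)^md^{-|T\cap Z|}$.

The states of $T$ have distinct out-neighbors. Given $g|_Z$, the values on $T\setminus Z$ are therefore independent. Each is uniform over $d$ letters, except at states with a periodic out-neighbor. There are at most $m$ such states, and each has a value that is uniform over $d-1\ge d/2$ letters. Altogether, the equations hold with probability at most $(4e\,d^{-r})^m$.

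Since $4e^2<30$, the probability that some $m$ states are $r$-separated and share their word $g_r$ is at most
$$d^r\binom Nm(4e\,d^{-r})^m\le d^r\Big(\frac{30Nd^{-r}}m\Big)^m\le d^{r-m}<1 .$$
Lemma 4 completes the proof. ∎

**Theorem 5.** *For every $q>q^*$,*
$$\Big\lceil\frac nq\Big\rceil\le\tau_q\le\Big\lceil\frac nq\Big\rceil+2+5\Big\lceil\frac{4\log\lceil n/q\rceil+40}{q-q^*}\Big\rceil .$$

**Proof.** The lower bound was noted after Definition 1. For the upper bound, put
$$s=q-q^*,\quad B=2^s,\quad d=2^{q^*},\quad k=dB,\quad r_0=\lceil n/q\rceil,\quad r=r_0+2 .$$
Take $g$ and $m$ from Lemma 5. Since $N\le k^{r-2}$, we have $Nd^{1-r}\le B^r/k$.

Put
$$\sigma=\lceil(3\log r_0+12)/s\rceil,\qquad\rho=r+\sigma,\qquad\nu=16r_0 .$$
Then $\rho\le r_0+15+3\log r_0\le\nu$. Since $r+1\le4r_0$, we also have $B^\sigma\ge64(r+1)^3$. Let $K=K_\rho(g)$, so that $K<m(r+1)^2$. There are two cases.

- If $m=r+1$, then $K\le(r+1)^3\le\min\{\nu^3,B^\rho\}$.
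- Otherwise $m\le60Nd^{1-r}\le60B^r/k$, and hence $K\le B^\rho/k$. It follows that $N(K/B^{\rho+1})^\nu\le Nk^{-\nu}\le1$.

In both cases Proposition 2 applies, with $t=\lceil(4\log r_0+40)/s\rceil\ge\sigma$. It gives an output $(g,b)$ over $2^q$ letters whose index is at most $\rho+4t\le r_0+2+5t$. ∎

**Remark 2.** For a connected STG with a loop and $q\ge2$, the hypothesis $q>q^*$ says that $d_{\max}\le2^{q-1}$. This threshold is exact. Theorem 2 with $d=2^{q-1}+1$ has $\lambda\le2^{2q-1}$. For fixed $q$, it gives BNs with
$$\tau_q\ge\frac{n}{q-1/2}-O(1).$$
So raising the permitted in-degree by one already changes the leading term.

Applying Theorems 1 and 5 to the quotient digraph, as in Section 2.2, gives the following.

**Corollary 1.** *Let $\mathcal W^*$ be an $M$-invariant dual subspace whose partition has $N\ge2$ cells, and put $n=\lceil\log N\rceil$. Let $q^*$ be the least $q\ge1$ for which the quotient digraph satisfies $d_{\max}\le2^q$ and $lc_l\le p_{2^q}(l)$ for all $l$.*

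1. *$\mathcal W^*$ is the smallest $M$-invariant dual subspace containing some $q$ Boolean functions iff $q\ge q^*$.*
2. *For $q\ge q^*$, these functions can be chosen to generate $\mathcal W^*$ in at most $\lceil(2n+4)/q\rceil$ rounds.*
3. *For $q>q^*$, the least possible number of rounds is $n/q+O\big(1+\log\lceil n/q\rceil/(q-q^*)\big)$, with an absolute implied constant.*

## 5 Conclusions

With the least admissible number $q$ of Boolean outputs, the worst-case number of readings needed to identify the state of a BN is $2n/q+O(1)$. With at least one spare output, every BN attains the counting bound $n/q$ up to a logarithmic term. The same upper bounds govern the generation of $M$-invariant dual subspaces.

The constants in Theorems 3 and 5 have not been optimized, and for small networks Theorem 1 gives the better bound on $\tau_q$. We make no claim about the formula size of the outputs.

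Two questions remain open. Theorem 4 shows that a logarithmic term is necessary when the first output is prescribed, but we do not know whether it is necessary in Theorem 5. We also do not know whether the leading term in Theorem 2 is the worst possible when $2^{q-1}<d_{\max}<2^q$.
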